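# Minimax Kernel Estimation of Spot Volatility when the Variogram Is Only Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal kernels for spot volatility are derived by assuming that the mean squared increments of the variance process equal $L|r|^\gamma$ to first order, as for a fractional Brownian motion. We ask whether they remain optimal when $L|r|^\gamma$ is only an upper bound and all estimators may compete. For every $\gamma\in(0,2)$, and for estimators that see $\ell$ bandwidths into the future, we identify the exact asymptotic minimax integrated mean squared error. The fractional model is least favourable if and only if $\gamma\le1$ and $0\le\ell\le\ell_\gamma$, where $\ell_\gamma$ is the unique zero of an explicit function. In this range we give the minimax constant and a minimax kernel explicitly. In particular, we obtain a closed-form constant of Pinsker type for real-time estimation over Nikolskii balls of smoothness at most $1/2$. In the Brownian case the threshold is exactly one bandwidth. The one-sided exponential kernel is then minimax among all real-time estimators. In contrast, no two-sided kernel with a finite first moment is minimax, including the two-sided exponential kernel.

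## 1. Introduction

Spot volatility is an input to hedging and risk control, and it is usually estimated by a weighted average of squared returns. At the best bandwidth, the sampling error and the error caused by movements of the volatility have the same order. The right weights therefore depend on what is assumed about those movements.

For diffusive volatility, Foster and Nelson (1996) arrived at exponential weights. Figueroa-López and Li (2016), hereafter FL, built a general theory on a first-order expansion of the covariance of the increments of $V=\sigma^2$. In their main examples, $\mathbb E(V_{t+r}-V_t)^2\sim L(t)|r|^\gamma$. They obtained the optimal bandwidth, proved that $\frac12e^{-|x|}$ is the optimal kernel for $\gamma=1$, and treated $1<\gamma<2$ numerically. Figueroa-López and Wu (2020) extended the optimality of the exponential kernel to models with leverage, jumps and noise. These results compare kernels with kernels, and they require the exact local covariance. Hoffmann (1999) assumes only a smoothness bound and allows all estimators, but obtains rates rather than constants.

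It is tempting to regard the exact assumption as conservative, since a volatility with smaller increments at every lag should be easier to estimate. We ask whether this is true. We replace the expansion by the inequality
$$\mathbb E\int_0^{1-r}(V_{t+r}-V_t)^2\,dt\le Lr^\gamma ,$$
assume $\mathbb E\int_0^1V_t^2dt\le Q$, and minimize the worst-case integrated mean squared error (IMSE) over all estimators.

The answer depends on the roughness and on how far ahead the estimator may look. For real-time estimation from $n$ returns and $\gamma\le1$, the exact assumption is indeed conservative, and the minimax IMSE is asymptotic to
$$\frac{\big(\Gamma(1+\gamma)\sin\frac{\pi\gamma}2\big)^{1/(1+\gamma)}}{\sin\frac{\pi}{1+\gamma}}\;L^{1/(1+\gamma)}\Big(\frac{2Q}{n}\Big)^{\gamma/(1+\gamma)}.\tag{1}$$
It is attained by an explicit mixture of exponentially weighted moving averages. The fractional model remains least favourable up to a critical look-ahead $\ell_\gamma$, with $\ell_1=1$. It is not least favourable beyond that threshold, nor for forecasting, nor for any $\gamma>1$ (Theorem 4.1). In all these cases, smaller increments can make the problem strictly harder.

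Several earlier results are close to ours.

- Sharp minimax constants go back to Pinsker (1980), for ellipsoids. For Besov balls defined by tails of Fourier series, Ermakov (2017) showed that a power-law spectrum is least favourable in two-sided estimation. We find that this is never so for balls defined by increments.
- Minimax linear filtering over convex sets of spectra was developed by Breiman (1973) and Vastola and Poor (1984). Golubev (1982) and Golubev and Pinsker (1985) treated deterministic signals generated by linear systems. Our Theorem 3.1 follows the saddle point approach of this literature, and uses the van Trees inequality in the manner of Gill and Levit (1995).
- The constant in (1) is the filtering error of a fractional Brownian motion in white noise (Afterman et al., 2019, Theorem 2.5), and the kernels of Section 4.2 are fixed-lag filters in the sense of Wiener (1949). What is new is their minimax property and its exact range of validity.

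We keep the independence assumption of FL and treat $\gamma,L,Q$ as known. Outside the range above, we characterize the minimax constant variationally but do not have a closed form.

Section 2 sets up the problem, and Section 3 identifies the minimax risk. Section 4 determines when the fractional model is least favourable, and Section 5 deals with two-sided kernels. Two technical proofs are in the Appendix.

## 2. Estimators and Assumptions

### 2.1 Framework and Estimators

The log price follows $dX_t=\mu_tdt+\sigma_tdB_t$ on $[0,1]$, with $X_0=0$. It is observed at $t_i=i\Delta$, where $\Delta=1/n$. Write $\Delta_iX=X_{t_i}-X_{t_{i-1}}$ and $V=\sigma^2$. Fix $\gamma\in(0,2)$, $L,Q>0$ and $r_0\in(0,1]$.

**Assumption 1.** The measurable process $(\mu,\sigma)$ is independent of $B$, and $\mathbb E\int_0^1\mu_t^4dt\le Q$, $\mathbb E\int_0^1V_t^2dt\le Q$.

**Assumption 2.** For $0<r<r_0$, $\ \mathbb E\int_0^{1-r}(V_{t+r}-V_t)^2dt\le Lr^\gamma$.

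Let $\mathcal V$ be the class of such models. It allows nonstationary and non-Gaussian volatilities and, for $\gamma\le1$, volatility jumps. Let $\mathcal V_0$ be the subclass with $\mu=0$ and deterministic $\sigma$. Its variance functions are the nonnegative elements of a Nikolskii ball of smoothness $\gamma/2$.

The natural bandwidth and rate are
$$h=(2Q\Delta/L)^{1/(1+\gamma)},\qquad r_n=Lh^\gamma=2Q\Delta/h .$$
For $\gamma=1$, $h$ is the optimal bandwidth of FL for the exponential kernel.

An estimator $\tilde V$ has *look-ahead* $\ell\in(-\infty,\infty]$ if $\tilde V_t$ is a measurable function of $t$ and $\{X_{t_i}:t_i\le t+\ell h\}$. Thus $\ell<0$ is forecasting, $\ell=0$ is real-time estimation, and $\ell=\infty$ imposes no restriction. To exclude boundary effects, we set
$$\mathrm{IMSE}(\tilde V)=\int_J\mathbb E(\tilde V_t-V_t)^2dt,\qquad J=[a,1-a],\quad a=1/\log n .$$

### 2.2 Conditions on the Kernel and Preliminary Results

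Let $I_\ell=\{x\in\mathbb R:x\ge-\ell\}$. We denote by $\mathcal K_\ell$ the affine set of kernels satisfying the next condition.

**Assumption 3.** $K$ has bounded variation, vanishes outside $I_\ell$, and has integral one. Moreover, $\int|K(x)|(1+|x|^\kappa)dx<\infty$ for some $\kappa\in(\gamma/2,1]$.

With $K_h(x)=K(x/h)/h$, the kernel estimator
$$\tilde V^K_t=\sum_{i=1}^nK_h(t-t_i)(\Delta_iX)^2$$
has look-ahead $\ell$. We write $\|\cdot\|$ for the $L^2$ norm, $\check K(x)=K(-x)$, $\widehat K(\omega)=\int e^{-i\omega x}K(x)dx$, and
$$m_K=|1-\widehat K|^2,\qquad \nu_K=K+\check K-K*\check K .$$
For integrable $K$, we have $1-\widehat{\nu_K}=m_K$.

A *variogram* is a continuous even function $D$ with $D(0)=0$ such that
$$C_D(x,y)=\tfrac12\{D(x)+D(y)-D(x-y)\}$$
is nonnegative definite. Every variogram satisfies
$$|C_D(x,y)|\le\sqrt{D(x)D(y)},\qquad\big|\sqrt{D(x)}-\sqrt{D(y)}\big|\le\sqrt{D(x-y)} .\tag{2}$$

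Let $\mathcal D_\gamma$ be the set of variograms dominated by $D_\gamma(x)=|x|^\gamma$. By the Lévy–Khintchine formula, each $D\in\mathcal D_\gamma$ has the form $D(x)=\int|1-e^{-i\omega x}|^2\Pi(d\omega)$, with a symmetric *spectral measure* $\Pi$ on $\mathbb R\setminus\{0\}$. There is no quadratic term because $\gamma<2$. The spectral measure of $D_\gamma$ is $S(\omega)d\omega/2\pi$, where
$$S(\omega)=c|\omega|^{-\alpha},\qquad\alpha=1+\gamma,\qquad c=\Gamma(1+\gamma)\sin(\pi\gamma/2).$$

Define
$$b(K,D)=\iint K(x)K(y)C_D(x,y)\,dxdy,\qquad R(K,D)=\|K\|^2+b(K,D).$$
For $D\in\mathcal D_\gamma$, we have $b(K,D)=\int m_K\,d\Pi$. If also $\int|K(x)||x|^\gamma dx<\infty$, then
$$b(K,D)=\frac12\int\nu_K(x)D(x)\,dx .\tag{3}$$

We will compare the two constants
$$P_\gamma(\ell)=\inf_{K\in\mathcal K_\ell}R(K,D_\gamma)\ \le\ M_\gamma(\ell)=\inf_{K\in\mathcal K_\ell}\ \sup_{D\in\mathcal D_\gamma}R(K,D).$$
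Here $r_nR(K,D_\gamma)$ is the approximate IMSE of FL (Corollary 3.2) in the fractional model. Since $\mathcal K_\infty$ is closed under rescaling, $P_\gamma(\infty)$ corresponds to their joint optimization of kernel and bandwidth.

**Lemma 2.1.**

(i) *The set $\mathcal D_\gamma$ is convex and compact for locally uniform convergence, and $R(K,\cdot)$ is continuous on it. Moreover,*
$$M_\gamma(\ell)=\max_{D\in\mathcal D_\gamma}\Psi(D),\qquad\text{where }\Psi(D)=\inf_{K\in\mathcal K_\ell}R(K,D).$$

(ii) *Let $D\in\mathcal D_\gamma$, let $j\ge1$ be an integer, and let $E$ be a symmetric Borel set bounded away from $0$. There is $D'\in\mathcal D_\gamma$ such that, for all $K\in\mathcal K_\ell$,*
$$b(K,D')-b(K,D)=\int_E\{j^{-2}m_K(j\omega)-m_K(\omega)\}\,\Pi(d\omega).$$

*Proof.* Compactness and continuity follow from (2), by the Arzelà–Ascoli theorem and dominated convergence. The function $R$ is convex in $K$, and it is affine and continuous in $D$ on a compact convex set. The minimax theorem of Fan (1953) therefore gives (i).

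For (ii), replace $\Pi|_E$ by $j^{-2}$ times its image under $\omega\mapsto j\omega$. The variogram does not increase, since $|1-e^{ijy}|\le j|1-e^{iy}|$. ∎

## 3. Worst-Case IMSE and the Minimax Risk

We begin with the worst-case error of a given kernel. The proof is in the Appendix.

**Proposition 3.1.** *For $K\in\mathcal K_\ell$,*
$$\lim_{n\to\infty}r_n^{-1}\sup_{\mathcal V}\mathrm{IMSE}(\tilde V^K)=\max_{D\in\mathcal D_\gamma}R(K,D).$$

No other estimator improves on kernels, even if the volatility is known to be deterministic.

**Theorem 3.1.** *Let $\gamma\in(0,2)$ and $\ell\in(-\infty,\infty]$. With the infimum taken over all estimators of look-ahead $\ell$,*
$$\lim_{n\to\infty}r_n^{-1}\inf_{\tilde V}\sup_{\mathcal V}\mathrm{IMSE}(\tilde V)=\lim_{n\to\infty}r_n^{-1}\inf_{\tilde V}\sup_{\mathcal V_0}\mathrm{IMSE}(\tilde V)=M_\gamma(\ell).$$

Accordingly, we call $K\in\mathcal K_\ell$ *minimax* if $\max_DR(K,D)=M_\gamma(\ell)$.

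### 3.1 A Family of Bounded Volatilities

Both results use the following construction. Given $D\in\mathcal D_\gamma$, let $Z$ be a continuous centered Gaussian process with covariance $C_D$. Let $U$ be uniform on $\mathbb R/\mathbb Z$ and independent of $Z$. For small $\epsilon>0$, take a smooth $1$-periodic function $\phi$ with
$$|\phi|\le1,\qquad|\phi'|\le1-\epsilon,\qquad\int_0^1\phi'^2\ge1-3\epsilon.$$
A smoothed triangle wave will do. For $A,\delta>0$, put $\mu=0$ and
$$Y_x=\frac A\delta\int_0^\delta\phi(U+Z_{x+y}/A)\,dy,\qquad V_t=\sqrt Q+\sqrt{r_n}\,(Y_{-t/h}-A).\tag{4}$$

The process $Y$ is strictly stationary, because $Z$ has stationary increments and $U$ is uniform. It satisfies $|Y|\le A$ and $|Y'|\le2A/\delta$, and its variogram $D_Y$ is at most $D$. The process $V$ takes values in $[v_n,\sqrt Q]$, where $v_n=\sqrt Q-2A\sqrt{r_n}$. Hence (4) belongs to $\mathcal V$ for large $n$.

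### 3.2 Proof of Theorem 3.1

Proposition 3.1 gives the upper bound. It remains to prove the lower bound over $\mathcal V_0$, and we may assume $0<\epsilon<M_\gamma(\ell)$.

**Step 1. A nearly least favourable variogram without atoms.** Let $D^*$ maximize $\Psi$, and set $D^s(x)=s^{-\gamma}D^*(sx)$. Then $D^s\in\mathcal D_\gamma$. If $s\ell\le\ell$, then $K_s\in\mathcal K_\ell$ for every $K\in\mathcal K_\ell$, and
$$R(K,D^s)=s\|K_s\|^2+s^{-\gamma}b(K_s,D^*)\ge\min(s,s^{-\gamma})M_\gamma(\ell).$$
Average $D^s$ over a short interval of such $s$ with endpoint $1$. This gives $D\in\mathcal D_\gamma$ with an atomless spectral measure and $\psi:=\Psi(D)\ge M_\gamma(\ell)-\epsilon$. We use this $D$ in (4).

**Step 2. The paths lie in $\mathcal V_0$ with high probability.** It suffices to have
$$W_n(x):=h\int_{-1/h}^0(Y_{y-x}-Y_y)^2dy\le x^\gamma\qquad\text{for all }x>0.$$
Since $W_n(x)\le4A^2\min(1,x^2/\delta^2)$, this holds outside a fixed compact subset of $(0,\infty)$.

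For fixed $x$, the stationary Gaussian process $y\mapsto Z_{y-x}-Z_y$ has an atomless spectrum and is therefore ergodic. By Jensen's inequality, $W_n(x)\le(1-\epsilon)^2D(x)+o_P(1)$. The functions $W_n$ have a common deterministic Lipschitz constant. A finite net now shows that the path (4) belongs to $\mathcal V_0$ with probability tending to one.

For such paths, projecting an estimator onto $[v_n,\sqrt Q]$ does not increase its loss, and the projected loss is at most $4A^2r_n$. Consequently, its maximal IMSE over $\mathcal V_0$ is at least the IMSE of its projection under (4), minus $o(r_n)$.

**Step 3. The hardest direction.** Let $\mathcal H$ be the Gaussian space of $Z$. In $L^2(I_\ell)\oplus\mathcal H$, the vector $(K,\int K(x)Z_xdx)$ has squared norm $R(K,D)$. Let $(g,\zeta)$ be the point of least norm in the closure of this affine family. Then
$$\|g\|^2+\mathbb E\zeta^2=\psi=\int K(x)\{g(x)+\mathbb E[\zeta Z_x]\}\,dx\qquad(K\in\mathcal K_\ell).$$
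Taking normalized indicators for $K$, we see that $g$ agrees a.e. on $I_\ell$ with the continuous function $u(x)=\psi-\mathbb E[\zeta Z_x]$. Thus
$$u(0)=\psi,\qquad\int_{I_\ell}u^2+\mathbb E\zeta^2=\psi .\tag{5}$$
In particular $\zeta\ne0$, since a positive constant is not square integrable on $I_\ell$.

Put $\theta=-\zeta/\mathbb E\zeta^2$, a centered normal variable with variance $1/\mathbb E\zeta^2$. Gaussian regression gives $Z_x=Z_x^\perp+\theta(u(x)-\psi)$, with $Z^\perp$ independent of $\theta$. The variable $U'=U-\theta\psi/A$ is uniform on $\mathbb R/\mathbb Z$ and independent of $Z$, and
$$U+Z_x/A=U'+(Z^\perp_x+\theta u(x))/A .$$
Given $\mathcal G=\sigma(U',Z^\perp)$, the process $Y$ therefore depends on the single parameter $\theta$. Also $|\partial_\theta Y_x|\le\delta^{-1}\int_0^\delta|u(x+y)|dy$. Since $I_\ell+y\subset I_\ell$ for $y\ge0$, it follows that
$$\int_{I_\ell}(\partial_\theta Y_x)^2dx\le\int_{I_\ell}u^2 .$$

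**Step 4. The information bound.** Fix $t$. By stationarity, we may represent the volatility as $V_{t-hx}=\sqrt Q+\sqrt{r_n}(Y_x-A)$. Given $\mathcal G$ and $\theta$, the returns are independent centered normal variables with variances $s_i=\int_{t_{i-1}}^{t_i}V$. By the Cauchy–Schwarz inequality, the returns available to $\tilde V_t$ have Fisher information
$$\mathcal I(\theta)=\frac12\sum_{t_i\le t+\ell h}\Big(\frac{\partial_\theta s_i}{s_i}\Big)^2\le\frac{r_nh}{2\Delta v_n^2}\int_{I_\ell}(\partial_\theta Y_x)^2dx\le\frac Q{v_n^2}\int_{I_\ell}u^2 .$$
For a bounded estimator, integration by parts in $\theta$ and the Cauchy–Schwarz inequality give the van Trees bound
$$\mathbb E[(\tilde V_t-V_t)^2\mid\mathcal G]\ge\frac{(\mathbb E[\partial_\theta V_t\mid\mathcal G])^2}{\mathbb E[\mathcal I(\theta)\mid\mathcal G]+\mathbb E\zeta^2}.$$
By (5), the denominator is at most $Q\psi/v_n^2$. Together with Step 2, this yields
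$$\liminf_{n\to\infty}r_n^{-1}\inf_{\tilde V}\sup_{\mathcal V_0}\mathrm{IMSE}(\tilde V)\ge\psi^{-1}\,\mathbb E\big[(\mathbb E[\partial_\theta Y_0\mid\mathcal G])^2\big].$$

Since $\phi''$ is bounded, $\partial_\theta Y_0=\phi'(U')\,\delta^{-1}\int_0^\delta u+O(1/A)$ in $L^2$. Letting $A\to\infty$ and then $\delta\to0$, the right side tends to $\psi\int_0^1\phi'^2$. This is at least $(M_\gamma(\ell)-\epsilon)(1-3\epsilon)$, and we let $\epsilon\to0$. ∎

## 4. Kernel Selection and the Least Favourable Volatility

We now decide when $M_\gamma(\ell)=P_\gamma(\ell)$.

### 4.1 Two Necessary Conditions

For $K\in L^2$, set $R(K,D_\gamma)=\|K\|^2+(2\pi)^{-1}\int m_KS$. By the parallelogram law, there is a unique $K_*\in L^2(I_\ell)$ such that every minimizing sequence $(K^i)$ for $P_\gamma(\ell)$ satisfies
$$\int|\widehat {K^i}-\widehat K_*|^2(1+S)\,d\omega\to0.\tag{6}$$
In particular, $R(K_*,D_\gamma)=P_\gamma(\ell)$. Write $m=m_{K_*}$.

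**Lemma 4.1.** *If $M_\gamma(\ell)=P_\gamma(\ell)$, then*

(i) *$\nu_{K_*}\ge0$ a.e.;*

(ii) *$m(j\omega)\le j^2m(\omega)$ for a.e. $\omega$ and every integer $j\ge1$.*

*Proof.* Choose $K^i$ with $\max_DR(K^i,D)\to P_\gamma(\ell)$. Then (6) holds, and
$$\limsup_i\{b(K^i,D)-b(K^i,D_\gamma)\}\le0\qquad\text{for every }D\in\mathcal D_\gamma.$$
Also $\nu_{K^i}\to\nu_{K_*}$ and $m_{K^i}\to m$ locally in $L^1$. Part (ii) follows from Lemma 2.1(ii), applied to $D_\gamma$ and bounded sets $E$.

For (i), let $\varphi\ge0$ be even and smooth, with compact support in $\mathbb R\setminus\{0\}$. The function $D=D_\gamma-2\epsilon\varphi$ has spectral density $(S+\epsilon\widehat\varphi)/2\pi$. This is nonnegative for small $\epsilon>0$, because $\widehat\varphi$ decays rapidly. Hence $D\in\mathcal D_\gamma$, and $b(K^i,D)-b(K^i,D_\gamma)=-\epsilon\int\nu_{K^i}\varphi$. Thus $\int\nu_{K_*}\varphi\ge0$. ∎

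**Proposition 4.1.** *If $\ell<0$, or $\ell=\infty$, or $\gamma>1$, then $M_\gamma(\ell)>P_\gamma(\ell)$.*

*Proof.* Suppose $\ell<0$. Near the origin, $\nu_{K_*}$ equals $-K_**\check K_*$, a continuous function with value $-\|K_*\|^2$ at $0$. We have $K_*\ne0$, since $\int mS<\infty=\int S$. So condition (i) fails.

Suppose $\ell=\infty$. Perturbing the kernel by functions with Fourier transform in $C_c^\infty(\mathbb R\setminus\{0\})$ gives $\widehat K_*=S/(1+S)$. Then $m(2\omega)/m(\omega)\to4^\alpha>4$ as $\omega\to0$, so condition (ii) fails.

Finally, let $0\le\ell<\infty$. Put $e_\eta(x)=\eta e^{-\eta x}1_{\{x\ge0\}}$ for $\eta>0$. For every real $s$, the map $K\mapsto K+s(e_\eta-K*e_\eta)$ sends $\mathcal K_\ell$ into itself and is continuous for the convergence (6). The derivative of the risk in $s$ must therefore vanish at $K_*$:
$$\operatorname{Re}\int\big\{\overline{\widehat K_*}(1-\widehat K_*)-mS\big\}\widehat e_\eta\,d\omega=0 .$$
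Using $\overline{\widehat K_*}(1-\widehat K_*)=1-\widehat K_*-m$ and Parseval's identity, we obtain
$$\int m(1+S)\frac{\eta^2}{\eta^2+\omega^2}\,d\omega=\pi\eta-2\pi\eta\int_0^\ell K_*(-x)e^{-\eta x}dx=O(\eta).$$
Hence $\int_0^\eta m=O(\eta^{2+\gamma})$ as $\eta\to0$.

Choose $\omega_0$ with $\int_0^{\omega_0}m>0$. Condition (ii) would give $\int_0^{\omega_0/j}m\ge j^{-3}\int_0^{\omega_0}m$ for all $j$. This is impossible when $\gamma>1$. ∎

### 4.2 The Optimal Kernel for $\gamma\le1$

Assume now that $0<\gamma\le1$ and $0\le\ell<\infty$. Define $\Lambda$ by
$$\widehat\Lambda=\frac S{1+S}=\frac c{c+|\omega|^\alpha}.$$
As seen above, $\Lambda$ solves the two-sided problem of FL. Since $\alpha\le2$, it is a Linnik probability density (Kotz, Ostrovskii and Hayfavi, 1995), and
$$\Lambda(x)=\int_0^\infty e^{-\lambda|x|}w(d\lambda).$$
For $\gamma=1$, $w$ is a mass $1/2$ at $\lambda=1$. For $\gamma<1$, rotating the Fourier inversion contour shows that $w$ has density
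$$w(\lambda)=\frac1\pi\,\frac{c\lambda^\alpha\sin(\pi\alpha/2)}{c^2+2c\lambda^\alpha\cos(\pi\alpha/2)+\lambda^{2\alpha}} .$$

Let $(\xi_j)$ be a random walk with step density $\Lambda$, and let $k$ be the probability density of its first positive value. We use three classical facts about symmetric walks with a continuous step law (Feller, 1971, Chapters XII and XVIII). The first is the Wiener–Hopf factorization
$$\nu_k=\Lambda,\qquad\text{equivalently}\qquad|1-\widehat k|^2=(1+S)^{-1}.\tag{7}$$
The second is that $k(x)=\sum_{j\ge0}\int\Lambda(x+y)\,k^{*j}(dy)$ for $x>0$. The third is
$$\Phi(\lambda):=1-\int_0^\infty e^{-\lambda x}k(x)dx=\exp\Big(-\sum_{j\ge1}j^{-1}\mathbb E[e^{-\lambda\xi_j};\xi_j>0]\Big).$$
The $j$th expectation equals $(2\pi)^{-1}\int\lambda(\lambda^2+\omega^2)^{-1}\widehat\Lambda^j\,d\omega$. Summing the two series gives
$$\Phi(\lambda)=\exp\Big(-\frac1\pi\int_0^\infty\frac{\log(1+c(\lambda s)^{-\alpha})}{1+s^2}\,ds\Big),\qquad k(x)=1_{\{x\ge0\}}\int_0^\infty\frac{e^{-\lambda x}}{\Phi(\lambda)}\,w(d\lambda).\tag{8}$$

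For $\gamma=1$, this is $k(x)=e^{-x}1_{\{x\ge0\}}$. In general $\Phi(\lambda)\asymp\min(\lambda^{\alpha/2},1)$. It follows that $k$ is bounded and decreasing on $[0,\infty)$, and that $\int x^\gamma k(x)dx<\infty$. Moreover,
$$k(0)=\lim_{\lambda\to\infty}\lambda(1-\Phi(\lambda))=\frac1\pi\int_0^\infty\log(1+c\omega^{-\alpha})\,d\omega=\frac{c^{1/\alpha}}{\sin(\pi/\alpha)} .$$

Put $k_\ell=k1_{[0,\ell]}$ and
$$K^{(\ell)}=k+\check k_\ell-k*\check k_\ell\ \in\mathcal K_\ell .\tag{9}$$

**Lemma 4.2.** *We have $K_*=K^{(\ell)}$ and $P_\gamma(\ell)=k(0)-\int_0^\ell k^2$.*

*Proof.* Take $K\in\mathcal K_\ell$, and write $g=K-K^{(\ell)}$ and $f=k-k_\ell$. We have the identities
$$|\widehat K|^2+S\,m_K=\widehat\Lambda+(1+S)|\widehat K-\widehat\Lambda|^2,\qquad\widehat{K^{(\ell)}}-\widehat\Lambda=-(1-\widehat k)\overline{\widehat f}.$$
By (7), they give
$$R(K,D_\gamma)=\Lambda(0)+\frac1{2\pi}\int\Big|\frac{\widehat g}{1-\widehat k}-\overline{\widehat f}\,\Big|^2d\omega .$$
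In particular, $\widehat g/(1-\widehat k)\in L^2$.

The cross term vanishes. Indeed, $g$ is supported in $[-\ell,\infty)$ and $f*k^{*j}$ in $[\ell,\infty)$, so $\int\widehat g\widehat f\,\widehat k^j=0$ for every $j\ge0$. Hence $\int\widehat g\widehat f/(1-s\widehat k)=0$ for $0<s<1$. We may let $s\uparrow1$ by dominated convergence, since $|1-s\widehat k|\ge|1-\widehat k|/2$.

The minimum is therefore $\Lambda(0)+\int_\ell^\infty k^2$, attained at $g=0$. Finally, (7) evaluated at $0+$ gives $\Lambda(0)=k(0)-\|k\|^2$. ∎

By (3) and Lemma 4.1(i),
$$M_\gamma(\ell)=P_\gamma(\ell)\quad\Longleftrightarrow\quad\nu_{K^{(\ell)}}\ge0\ \text{ a.e.},\tag{10}$$
and in that case $K^{(\ell)}$ is minimax.

**Remark 4.1.** For $\ell=0$, condition (10) holds by (7). In other words, the real-time smoothing error is an average of the variogram, and the weight in this average is the optimal *two-sided* kernel $\Lambda$. The positivity of $\Lambda$ is what allows us to replace the exact assumption by an inequality.

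### 4.3 The Critical Look-Ahead

Define $q_\ell(\lambda)=1-\int_0^\ell k(y)e^{-\lambda y}dy$ for real $\lambda$, and
$$N(\ell)=\int_0^\infty e^{-\lambda\ell}\,q_\ell(-\lambda)\,q_\ell(\lambda)\,w(d\lambda).\tag{11}$$
The function $N$ is continuous, and $N(0)=\Lambda(0)>0$. We show that its sign decides (10).

Fix $\ell>0$. For $x>0$, let
$$p_x(\lambda)=e^{-\lambda x}\Big(1-\int_0^xk_\ell(y)e^{\lambda y}dy\Big),\qquad H(x)=\int p_x\,q_\ell\,dw ,$$
so that $H(\ell)=N(\ell)$. On $(0,\infty)$, the function $q_\ell$ is positive and increasing. The function $p_x$ has a single zero $\lambda_x>0$, where it passes from positive to negative. Therefore, for every bounded, positive, nonincreasing $\rho$,
$$\int\rho\,p_x\,q_\ell\,dw\ge\rho(\lambda_x)H(x).\tag{12}$$
The next lemma uses the specific form of $w$. Its proof is in the Appendix.

**Lemma 4.3.** *For some $\lambda_0>0$, the function $e^{\lambda_0x}H(x)$ is strictly decreasing on $(0,\ell]$.*

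**Step 1. Condition (10) is equivalent to $N(\ell)\ge0$.** Let $G=\Lambda+\check k_\ell-\Lambda*\check k_\ell$, which has integral one. Since $m_{K^{(\ell)}}=(1-\widehat\Lambda)|1-\widehat k_\ell|^2$, we have $\nu_{K^{(\ell)}}=G+k_\ell-k_\ell*G$. For $x>0$, we have $G(x)=\int e^{-\lambda x}q_\ell\,dw>0$. Splitting the convolutions at $x$ gives
$$G(-x)=\int p_x\,dw+\Big\{k_\ell(x)-\int_0^\infty k_\ell(x+s)\Lambda(s)\,ds\Big\},\tag{13}$$
$$\nu_{K^{(\ell)}}(x)=H(x)+\Big\{k_\ell(x)-\int_0^\infty k_\ell(x+s)G(-s)\,ds\Big\}.\tag{14}$$
The braces vanish for $x>\ell$. Since $H$ is continuous, (10) implies $N(\ell)\ge0$.

Conversely, suppose $N(\ell)\ge0$. Then $H\ge0$ on $(0,\ell]$ by Lemma 4.3. For $x>\ell$ we have $p_x=e^{-\lambda(x-\ell)}p_\ell$, so (12), applied at $\ell$, gives $H(x)\ge0$ there too.

Next, (12) with $\rho=1/q_\ell$ shows that $\int p_x\,dw\ge0$. Since $k_\ell$ is nonincreasing on $(0,\infty)$, the braces in (13) are nonnegative. Thus $G$ is a probability density. The braces in (14) are then nonnegative as well, and (10) holds.

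**Step 2. $N$ has exactly one zero.** Suppose $N(\ell)\ge0$ and $0<\ell'<\ell$. Lemma 4.3 gives $H(\ell')>0$. The ratio
$$\frac{q_{\ell'}(\lambda)}{q_\ell(\lambda)}=1+\frac1{q_\ell(\lambda)}\int_{\ell'}^\ell k(y)e^{-\lambda y}dy$$
is nonincreasing in $\lambda$. Using it as $\rho$ in (12), with $x=\ell'$, yields $N(\ell')>0$. So $N$ has at most one zero, and it is positive before that zero and negative after it.

If there were no zero, Step 1 would give $\nu_{K^{(\ell)}}\ge0$ for all $\ell$. Since $K^{(\ell)}\to\Lambda$ in $L^1$ as $\ell\to\infty$, the function $\nu_\Lambda$ would be a probability density. But $1-\widehat{\nu_\Lambda}=(1+S)^{-2}=o(\omega^2)$ at the origin, which forces a probability law to have zero variance. This is a contradiction.

For $\gamma=1$, we have $N(\ell)=\frac14e^{-\ell}(1-\ell)(1+e^{-2\ell})$. Together with Theorem 3.1 and Proposition 4.1, we have proved our main result.

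**Theorem 4.1.** *The minimax constant $M_\gamma(\ell)$ equals the constant $P_\gamma(\ell)$ of the fractional model if and only if*
$$\gamma\le1\qquad\text{and}\qquad0\le\ell\le\ell_\gamma ,$$
*where $\ell_\gamma\in(0,\infty)$ is the unique zero of (11). In that case the kernel estimator given by (8)–(9) is asymptotically minimax among all estimators of look-ahead $\ell$, over both $\mathcal V$ and $\mathcal V_0$, and*
$$M_\gamma(\ell)=\frac{c^{1/\alpha}}{\sin(\pi/\alpha)}-\int_0^\ell k(x)^2dx .$$
*For $\gamma=1$, the threshold is $\ell_1=1$, and for $0\le\ell\le1$,*
$$M_1(\ell)=\frac{1+e^{-2\ell}}2,\qquad K^{(\ell)}(x)=\frac{e^{-|x|}+e^{-2\ell-x}}2\,1_{\{x\ge-\ell\}}\quad\text{a.e.}$$

Taking $\ell=0$ gives (1). For $\gamma=1$, the minimax real-time IMSE is asymptotic to $\sqrt{2QL/n}$, and the exponentially weighted moving average with time constant $h$ attains it.

## 5. Two-Sided Kernels

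For $\ell=\infty$, Theorem 4.1 shows that the fractional constant is too optimistic. The usual kernels are not minimax either.

**Proposition 5.1.** *Let $\gamma\in(0,2)$. No $K\in\mathcal K_\infty$ with $\int|xK(x)|dx<\infty$ is minimax.*

*Proof.* Suppose such a $K$ is minimax. Let $D^*$ maximize $\Psi$, with spectral measure $\Pi^*$. By Lemma 2.1(i), $K$ minimizes $R(\cdot,D^*)$ and $D^*$ maximizes $R(K,\cdot)$. The kernel $\check K$ is also a minimizer, so $K$ is even a.e. by strict convexity. The moment condition then gives $m_K(\omega)=o(\omega^2)$ at $0$.

The support of $\Pi^*$ contains a sequence $\omega_i\downarrow0$. Otherwise, we could lower $\widehat K$ smoothly on a symmetric set near $0$ that avoids both $0$ and this support. That would reduce $\|K\|$ without changing $b(K,D^*)$.

By Lemma 2.1(ii) and continuity, $m_K(j\omega_i)\le j^2m_K(\omega_i)$ for all $i$ and $j$. Given $\omega>0$, choose integers $j_i$ with $j_i\omega_i\to\omega$. Then $m_K(\omega)=0$. Hence $\widehat K\equiv1$, which is impossible. ∎

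For $\gamma\ge1$, this excludes every kernel satisfying Assumption 5 of FL, at every bandwidth proportional to $h$. The next example gives an explicit improvement.

**Example 5.1.** Let $\gamma=1$, so that $P_1(\infty)=1/2$. For $K(x)=\frac12e^{-|x|}$, we have $\|K\|^2=1/4$ and $\nu_K(x)=\frac14(3-|x|)e^{-|x|}$. The triangle wave
$$D(x)=\operatorname{dist}(x,4d\,\mathbb Z)=\frac{8d}{\pi^2}\sum_{j\ge1\text{ odd}}\frac{1-\cos(\pi jx/2d)}{j^2}$$
belongs to $\mathcal D_1$. Integrating (3) by parts twice gives
$$4b(K,D)=1+2\sum_{j\ge1}(-1)^j(1-2jd)e^{-2jd}=\tanh d+\frac d{\cosh^2d}.$$
This exceeds $1.199$ at $d=1.2$. Rescaling the bandwidth by $s$ divides $\|K\|^2$ by $s$ and multiplies $\max_Db(K,D)$ by $s$. The worst-case constant of the exponential kernel therefore exceeds $\frac12\sqrt{1.199}>0.547$ for every $s$.

Now consider the mixture of exponential kernels
$$K^\sharp(x)=\frac\eta\pi\int_0^{\pi/2}e^{-\eta|x|\sin\vartheta}\sin\vartheta\,d\vartheta,\qquad1-\widehat{K^\sharp}(\omega)=\frac{|\omega|}{\sqrt{\omega^2+\eta^2}} .$$
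Its tails are of order $x^{-2}$, so it belongs to $\mathcal K_\infty$. By Parseval's identity, $\|K^\sharp\|^2=\eta(4-\pi)/2\pi$. Also $m_{K^\sharp}=m_{e_\eta}$ and $\nu_{e_\eta}=\frac\eta2e^{-\eta|x|}\ge0$, so (3) gives $\max_Db(K^\sharp,D)=1/(2\eta)$. Choosing $\eta^2=\pi/(4-\pi)$, we conclude that
$$\frac12<M_1(\infty)\le\sqrt{4/\pi-1}<0.523 .$$

## Appendix A. Proofs

### Proof of Proposition 3.1

Extend $V$ by zero, and let $\|\cdot\|_*$ be the norm of $L^2(\mathbb R\times\Omega)$. All bounds below are uniform over $\mathcal V$. Given $(\mu,\sigma)$, the returns are independent and normal, with means $\bar\mu_i=\int_{t_{i-1}}^{t_i}\mu$ and variances $s_i=\int_{t_{i-1}}^{t_i}V$. Therefore
$$\begin{aligned}\mathrm{IMSE}(\tilde V^K)={}&\sum_i\mathbb E[2s_i^2+4\bar\mu_i^2s_i]\int_JK_h(t-t_i)^2dt\\&+\mathbb E\int_J\Big(\sum_iK_h(t-t_i)(s_i+\bar\mu_i^2)-V_t\Big)^2dt.\end{aligned}\tag{15}$$

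*Upper bound.* We have $\sum\mathbb Es_i^2\le Q\Delta$ and $\sum\mathbb E\bar\mu_i^4\le Q\Delta^3$. So the first term of (15) is at most $r_n\|K\|^2(1+O(\Delta))$.

For the second term, the step function equal to $\bar\mu_i^2/\Delta$ on $(t_{i-1},t_i]$ has $\|\cdot\|_*$-norm $O(\Delta)$. For $s$ in that interval, $|K_h(t-t_i)-K_h(t-s)|$ is at most the variation of $K_h$ on $[t-s-\Delta,t-s]$. As a function of $t-s$, this variation has integral $O(\Delta/h)$. By Young's inequality, the inner sum in (15) differs from $K_h*V$ by $O(\Delta/h)=o(\sqrt{r_n})$ in norm.

Let $\chi(t)=\min\{1,t/a,(1-t)/a\}_+$ and $f=\chi V$. For $t\in J$, we have $f_t=V_t$ and $1-\chi(t-hx)\le(h|x|/a)^\kappa$. Thus
$$\|1_J\,K_h*(V-f)\|_*=O((h/a)^\kappa)=o(\sqrt{r_n}).$$
The function $D_n(x)=r_n^{-1}\|f_{\cdot-hx}-f\|_*^2$ is a variogram, and $\|K_h*f-f\|_*^2=r_nb(K,D_n)$.

For $h|x|\le a$, apply Assumption 2 and the Lipschitz bound on $\chi$. For $h|x|>a$, use $\|f\|_*\le\sqrt Q$. In both cases, for large $n$,
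$$\sqrt{D_n(x)}\le|x|^{\gamma/2}+\epsilon_n|x|^\kappa,\qquad\epsilon_n=2\sqrt{Q/r_n}\,(h/a)^\kappa\to0.$$
By (2), along any sequence of models, every subsequence of $(D_n)$ has a further subsequence converging locally uniformly to some $D\in\mathcal D_\gamma$. Along it, $b(K,D_n)\to b(K,D)$ by dominated convergence. This proves the upper bound.

*Lower bound.* Use the model (4) with any $D\in\mathcal D_\gamma$. The first term of (15) is $r_n(\|K\|^2+o(1))$. Extending $V$ by formula (4), rather than by zero, changes $K_h*V$ on $J$ by $O((h/a)^\kappa)$. By stationarity, the second term is $r_n(b(K,D_Y)+o(1))$.

As $A\to\infty$,
$$Y_x-Y_0\to\phi'(U)\,\delta^{-1}\int_0^\delta(Z_{x+y}-Z_y)\,dy\qquad\text{in }L^2.$$
Letting next $\delta\to0$ and $\epsilon\to0$, we get $D_Y\to D$ pointwise. Hence $b(K,D_Y)\to b(K,D)$ by dominated convergence. ∎

### Proof of Lemma 4.3

For $\gamma=1$, we have $H(x)=\frac12q_\ell(1)e^{-x}(1-x)$ on $(0,\ell]$, and $\lambda_0=1$ works. Let $\gamma<1$, and write $q=q_\ell$, $v=w/\Phi$ and $f=wq$. The functions $w,v,f$ are smooth on $(0,\infty)$ and belong to $L^1\cap L^2$.

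**Step 1. $H$ is a Laplace transform.** By (8), for $0<x\le\ell$,
$$H(x)=\int e^{-\lambda x}f(\lambda)\,d\lambda-\iint v(s)f(\lambda)\frac{e^{-\lambda x}-e^{-sx}}{s-\lambda}\,ds\,d\lambda .$$
Let $\mathcal Tg(\lambda)=\mathrm{p.v.}\int_0^\infty g(s)(s-\lambda)^{-1}ds$. Restrict the double integral to $|s-\lambda|>\epsilon$, separate its two terms, and let $\epsilon\to0$. Truncated Hilbert transforms converge in $L^2$, so
$$H(x)=\int e^{-\lambda x}\{f(1-\mathcal Tv)-v\,\mathcal Tf\}\,d\lambda .\tag{16}$$

Put $\mathcal L(\lambda)=\int_0^\infty e^{-\lambda x}\Lambda(x)dx$. The formulas
$$\Phi(z)=1-\int_0^\infty\frac{v(s)}{s+z}\,ds,\qquad\mathcal L(z)=\int_0^\infty\frac{w(s)}{s+z}\,ds$$
extend both functions analytically off $(-\infty,0]$. For $\operatorname{Im}z>0$,
$$\Phi(z)\Phi(-z)=1-\mathcal L(z)-\mathcal L(-z)=\frac{(-iz)^\alpha}{c+(-iz)^\alpha}.$$
Indeed, this holds on the positive imaginary axis by (7), and it extends by analyticity. Let $z\to-\lambda$ and take real parts. The Plemelj formula gives
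$$\Phi\,(1-\mathcal Tv)=1-\mathcal L-\mathcal Tw=\frac{1+\tau}2,\qquad\tau=\frac{\sinh t}{\cosh t+\varrho},$$
where $t=\log(\lambda^\alpha/c)$ and $\varrho=\cos(\pi\alpha/2)\in(-1,0)$.

Furthermore, $\mathcal Tf=q\,(\mathcal Tw+\Theta)$, where
$$\Theta(\lambda)=\frac1{q(\lambda)}\int_0^\infty w(s)\frac{q(s)-q(\lambda)}{s-\lambda}\,ds=\frac1{q(\lambda)}\int_0^\infty\!\!\int_0^\infty e^{-\lambda y}\Lambda(x)k_\ell(x+y)\,dx\,dy .$$
Substituting into (16), and using $f=vq\Phi$, we obtain
$$H(x)=\int_0^\infty e^{-\lambda x}v(\lambda)q(\lambda)\Sigma(\lambda)\,d\lambda,\qquad\Sigma=\tau+\mathcal L-\Theta .$$

**Step 2. $\Sigma$ changes sign once.** The function $\Theta$ is positive and decreasing. Since $k_\ell(x+y)\le k_\ell(y)$ and $\int_0^\infty\Lambda=1/2$, we have
$$\Theta\le\frac{1-q}{2q},\qquad0<\mathcal L<\frac12,\qquad\lambda\mathcal L'(\lambda)\ge-\frac12 .$$
Also $\tau\to\pm1$ as $t\to\pm\infty$, and
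$$\frac{d\tau}{dt}=1-\tau^2-\frac\varrho{\cosh t+\varrho}>1-\tau^2.$$
Hence the sets $\{\tau\le-\frac12\}$, $\{|\tau|<\frac12\}$ and $\{\tau\ge\frac12\}$ are consecutive intervals of $\lambda$.

On the first interval, $\Sigma<0$. On the second, $\lambda\Sigma'(\lambda)\ge\frac34\alpha-\frac12>0$. On the third, $\lambda^\alpha>c$. Using (8) and $\int_0^\infty(1+s^2)^{-1}\log s\,ds=0$, we find there that
$$-\log\Phi(\lambda)\le\frac1\pi\int_0^\infty\frac{\log(s^{\alpha/2}+s^{-\alpha/2})}{1+s^2}\,ds\le\frac1\pi\int_0^\infty\frac{\log(s+s^{-1})}{1+s^2}\,ds=\log2 .$$
So on the third interval $q\ge\Phi\ge\frac12$, which gives $\Theta\le\frac12$ and $\Sigma>0$.

Therefore $\Sigma$ has a unique zero $\lambda_0$, and $(\lambda-\lambda_0)\Sigma(\lambda)>0$ for $\lambda\ne\lambda_0$. For each such $\lambda$, the function $x\mapsto e^{-(\lambda-\lambda_0)x}\Sigma(\lambda)$ is strictly decreasing. Integrating against $vq>0$ proves the lemma. ∎
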